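# The Cost of a Fail-Safe Generator for Discrete Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black box generator for log-concave distributions may silently return the wrong distribution when its input is not log-concave. We determine the cost of ruling this out when normalized probabilities can be evaluated and a presumed mode is given. We construct a generator that is exact for *every* distribution on the integers. Uniformly over the log-concave distributions with the given mode, it needs more than $t$ evaluations with probability $O(t^{-5/2})$. No generator that is exact for every distribution achieves $o(t^{-5/2})$. For such generators, the $s$-th moment of the number of evaluations can be bounded uniformly over this class if and only if $s<5/2$.

*AMS Subject Classifications:* 65C10, 65C05, 68Q17.

## 1. Introduction

Let $\mathcal L$ be the class of distributions on the integers that are supported on an interval, have a mode at $0$, and satisfy $p_k^2\ge p_{k-1}p_{k+1}$ for all $k$. Let $\mathcal L(P)$ be the subclass with $p_0=P$. Devroye (1987) showed that the members of $\mathcal L(P)$ satisfy

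$$p_k\le g_k:=P\min\left(1,e^{1-P|k|}\right),\tag{1}$$

and obtained a rejection algorithm with $4+P$ expected iterations. For related generators, see Hörmann (1994) and Leydold (2001, 2003). For unnormalized probabilities, see Chewi et al. (2022). For log-concave densities with known mode, even a deterministic time bound is possible (Devroye, 2026).

These methods rely on the shape assumption for their correctness as well as their speed. The table of examples in Devroye (1987) illustrates the risk. It lists the logarithmic series distribution

$$p_k=\frac{x^k}{k\Lambda}\quad(k\ge1),\qquad \Lambda=-\log(1-x),$$

which is in fact log-convex. Run the algorithm on it, with the correct mode $1$ and $P=x/\Lambda$. An iteration succeeds with probability at least $P/5$, and proposes a value above $\Lambda^2$ with probability $O(e^{-x\Lambda})$. As $x\to1$, the output is therefore at most $\Lambda^2$ with probability tending to one. The true probability of this event is $O(\log\Lambda/\Lambda)$, so the total variation error tends to one.

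Call a generator *fail-safe* if it is exact for every distribution on the integers. Inversion by sequential search is fail-safe, but needs on the order of $1/P$ evaluations on $\mathcal L(P)$. A doubtful envelope can be corrected by a Metropolis step (Tierney, 1994; Gilks, Best and Tan, 1995) or adjusted empirically (Caffo, Booth and Davison, 2002), but the variates are then correct only in the limit. We know of no earlier fail-safe generator with uniformly bounded expected time on $\mathcal L$, and of no earlier lower bound for such generators.

Let $T$ be the number of distinct integers at which $p$ is evaluated. The following table places our results.

| Generator | Exact for | Cost on $\mathcal L(P)$ |
|---|---|---|
| Devroye (1987) | $\mathcal L$ | geometric tail |
| Sequential search | all distributions | $ET$ of order $1/P$ |
| Theorem 2 | all distributions | $\Pr(T>t)\le Ct^{-5/2}e^{-cPt}$ |
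| Any fail-safe generator (Theorem 1) | all distributions | $\sup ET^{5/2}\to\infty$ as $P\to0$ |

For $P\le1/2$, Theorem 1 also matches the third row at every $t$, up to the values of $c$ and $C$, among fail-safe generators with a uniform $O(t^{-5/2})$ tail. Thus one can have bounded mean and variance without trusting the input, but not a bounded third moment.

The exponent $5/2$ is that of Monte Carlo integration of convex functions (Novak and Petras, 1994). It arises because a fail-safe generator must in effect check that the mass it can see adds up to one. Our bumps with random signs go back to Bakhvalov (1959), and our counting of bisections follows Birman and Solomjak (1967). Refining an approximation to a random depth is familiar from Bernoulli factories (Nacu and Peres, 2005). Sampling a leftover distribution is as in Kronmal and Peterson (1981).

A generator may be any measurable, randomized, adaptive procedure with access to exact values of $p$. If it does not halt, we put $T=\infty$. In time bounds, an evaluation, an arithmetic operation, a comparison, exp, log, floor and a uniform variate each cost one unit. The letters $c,C$ denote positive absolute constants that may change from line to line.

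## 2. A Lower Bound

The lower bound needs much less than exactness for all distributions. Let $\mathcal T$ consist of the positive decreasing distributions on $\{0,1,\dots\}$ for which $p_k^{-\kappa}$ is convex for some $\kappa\in(0,1)$. For each fixed $\kappa$, rejection still gives a geometric tail (Leydold, 2003). Every logarithmic series distribution, shifted to start at $0$, lies in $\mathcal T$, since $(kx^{-k})^\kappa$ is convex on $k\ge1$ when $\kappa(1-\log x)^2\ge1$.

**Theorem 1:** *Consider a generator that is exact on $\mathcal L\cup\mathcal T$. Let $0<P\le1/2$, and put*

$$F(t)=\sup_{p\in\mathcal L(P)}\Pr(T>t),\qquad M_s=\sup_{p\in\mathcal L(P)}ET^s.$$

*(a) If $F(t)\le Bt^{-5/2}$ for all $t\ge1$, then $F(t)\ge (c/B)\,t^{-5/2}e^{-CPt}$ for all $t\ge1$.*

*(b) $M_s\ge c\,(8P)^{5/2-s}$ for all $s\ge5/2$.*

*(c) $M_{5/2}\ge c\sqrt{\log(1/P)}$.*

Taking $P=1/t$ in (a) shows that $\sup_{\mathcal L}\Pr(T>t)$ cannot be $o(t^{-5/2})$.

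We need three lemmas. Call a sequence $q$ *regular* if it vanishes for $k<0$ and is positive, strictly decreasing and log-concave for $k\ge0$. Its sum need not be one.

**Lemma 1:** *If a generator that is exact on $\mathcal T$ is run on a regular sequence with sum $1-\delta<1$, it halts with probability at most $1-\delta$.*

**Proof of Lemma 1:** Fix $R\ge1$. For $0<\kappa<1$ and $\lambda\ge\lambda_\kappa:=q_R^{-\kappa}-q_{R-1}^{-\kappa}$, put

$$p_k=q_k\quad(k\le R),\qquad p_k=\left(q_R^{-\kappa}+\lambda(k-R)\right)^{-1/\kappa}\quad(k>R).$$

Then $p_k^{-\kappa}$ is convex. For $\lambda=\lambda_\kappa$, Fatou's lemma and the divergence of the harmonic series show that $\sum p_k\to\infty$ as $\kappa\to1$. Fix $\kappa$ such that the sum exceeds one. As $\lambda\to\infty$, the sum decreases continuously to $\sum_{k\le R}q_k<1$. Hence some $p\in\mathcal T$ agrees with $q$ up to $R$.

In particular, the run on $q$ is well defined. The event that it halts, with all evaluation points and the output at most $R$, has the same probability under $q$ and $p$. By exactness, this probability is at most $\sum_{k\le R}q_k\le1-\delta$. Let $R\to\infty$. ∎

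The next lemma transfers this failure to halt to true probability vectors. The events involved are too rare for a total variation bound to be useful, so we control the likelihood ratio on all time scales at once. A sign vector is *balanced* if its sum is zero.

**Lemma 2:** *Let $t=4^n$, $n\ge2$, and $\eta>0$. For each $\sigma\in\{-1,1\}^{4t}$, let $q^\sigma$ be regular with sum $1+\eta\sum_i\sigma_i$. Assume that for each $k$, the value $q^\sigma_k$ is a function of a single coordinate $\sigma_{i(k)}$. Run a generator that is exact on $\mathcal T$ on $q^\sigma$, with $\sigma$ uniform over the balanced vectors, and put $\Psi(u)=u^{5/2}\Pr(T>u)$. Then*

$$\prod_{i=1}^n\Psi(4^{-i}t)^{a_i}\ge c\,\eta t^3,\tag{2}$$

*where $a_i=2^{-i}$ for $i<n$ and $a_n=2^{1-n}$.*

**Proof of Lemma 2:** Put $d=\sqrt t$. Let $\Pr'$ refer to a uniform arrangement of $2t+d$ minus signs and $2t-d$ plus signs. Lemma 1 gives $\Pr'(T>t)\ge2d\eta$.

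At each of the first $t$ distinct evaluations we uncover one new sign. We take the sign needed for the answer if it is still covered, and the first covered sign otherwise. If the generator makes fewer evaluations, we continue until $t$ signs are uncovered. Under either measure, the uncovered signs $\xi_1,\dots,\xi_t$ are a sample without replacement, independent of the generator's random seed. For integer $u\le t$, the event $\{T>u\}$ is determined by the seed and $\xi_1,\dots,\xi_u$.

If the sample has $y$ minus signs and $z$ plus signs, its likelihood ratio is

$$\prod_{i=0}^{y-1}\left(1+\frac d{2t-i}\right)\prod_{i=0}^{z-1}\left(1-\frac d{2t-i}\right)\le e^{d|y-z|/t}=e^{|y-z|/d}.$$

Here we used $1+x\le e^x$ and cancelled common terms in the exponent. Define

$$W_u=\frac{3t}{4t-u}(\xi_1+\dots+\xi_u),\qquad 0\le u\le t.$$

Under the balanced measure, $W$ is a martingale with increments bounded by $2$ in absolute value, and $W_t=z-y$. Therefore

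$$2d\eta\le\sum_{\pm}E\left[e^{\pm W_t/d};\,T>t\right].$$

Put $t_i=4^{-i}t$ and $Y_i=W_{t_{i-1}}-W_{t_i}$, so that $W_t=W_1+\sum_{i=1}^nY_i$. The variable $Y_i$ consists of $3t_i$ increments. Conditioning at time $t_i$ and applying Hoeffding's lemma to each increment gives

$$E\left[e^{\pm Y_i/(a_id)};\,T>t_i\right]\le\exp\left(\frac{6t_i}{a_i^2t}\right)\Pr(T>t_i)\le e^6\Pr(T>t_i).$$

Since $\sum a_i=1$ and $|W_1|\le2$, Hölder's inequality yields

$$d\eta\le e^8\prod_i\Pr(T>t_i)^{a_i}.$$

Finally, $\sum ia_i\le2$, so that $\prod t_i^{a_i}\ge t/16$. This proves (2). ∎

**Lemma 3:** *Let $P\le1/2$ and $K\ge4/P$. There is an $a\in(0,2P)$ such that $q(x)=Pe^{-ax-x^2/K^2}$ has sum one over the nonnegative integers. Let $v$ be a $C^1$, piecewise quadratic function on the line that vanishes outside $[0,K]$ and satisfies $|v''|\le e^{-4PK}P/K^2$. Then $q+v$, restricted to the nonnegative integers, is regular and takes the value $P$ at $0$.*

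**Proof of Lemma 3:** The sum exceeds $PK\sqrt\pi/2>1$ for $a=0$, and is less than $P/(1-e^{-2P})\le1$ for $a=2P$. This gives $a$.

For $0\le y\le1$, put $Q(y)=q(Ky)/P$ and $V(y)=v(Ky)/P$. Let $\lambda=2PK\ge8$ and $\varepsilon=e^{-2\lambda}$. Then $|V|,|V'|,|V''|\le\varepsilon$, and

$$|Q'|\le(\lambda+2)Q,\qquad |Q''|\le(\lambda+2)^2Q,\qquad \varepsilon(\lambda+3)^2\le e^{-\lambda-1}\le Q.$$

Hence $Q+V>0$ and

$$(Q'+V')^2-(Q+V)(Q''+V'')\ge2Q^2-\varepsilon(\lambda+3)^2Q-\varepsilon^2\ge0.$$

Thus $\log(q+v)$ is concave on $[0,\infty)$. Its derivative at $0$ is $-a<0$, so it is strictly decreasing. ∎

**Proof of Theorem 1:** Consider an interval with integer endpoints and length $4b$, with $b$ an integer. The *bump of curvature $\gamma$* on it is the $C^1$ function $\psi$ that vanishes outside the interval and has second derivative $\gamma,-\gamma,-\gamma,\gamma$ on its four quarters. For $x$ in the first half, $\psi(x)+\psi(x+2b)=\gamma b^2$. The sum of $\psi$ over the integers is therefore exactly $2\gamma b^3$.

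*Parts (a) and (b).* Let $t\ge16$ be a power of four. Put $b=\lceil1/(Pt)\rceil$ and $K=16tb$, so that $16\le PK\le16+16Pt$. Cut $[0,K]$ into $4t$ equal intervals, carrying bumps $\psi_i$ of curvature $\gamma=e^{-4PK}P/K^2$. By Lemma 3, the sequences $q+\sum\sigma_i\psi_i$ satisfy the hypotheses of Lemma 2 with $\eta=2\gamma b^3$. For balanced $\sigma$ they belong to $\mathcal L(P)$. Hence

$$\prod_i\Psi(4^{-i}t)^{a_i}\ge ce^{-64Pt}.\tag{3}$$

In (a) we have $\Psi\le B$. Since $a_1=1/2$, it follows that $\Psi(t/4)\ge(c/B)e^{-128Pt}$. This proves (a) at the points $4,16,64,\dots$. The monotonicity of $F$ extends it to all arguments at least one.

For (b), Markov's inequality gives $\Psi(u)\le M_su^{5/2-s}$. The left side of (3) is thus at most $M_s(t/16)^{5/2-s}$. Choose $t\in(2/P,8/P]$.

*Part (c).* We place bumps on all scales simultaneously. Let $K=4^n\in[4/P,16/P)$. By (b), we may assume that $n\ge5$. Put $D=\lceil2\sqrt n\rceil$ and $\gamma=e^{-64}P/(DK^2)$.

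Take a forest with $4^4$ roots, said to be at depth $4$. Each node at depth less than $n$ has two children marked $+1$ and two marked $-1$. The *height* of a node is the sum of the marks on the path from its root. A node at depth less than $n$ is *active* if its own height and those of all its ancestors are less than $D$ in absolute value. The number of active nodes at depth $i$ is even, and by Kolmogorov's maximal inequality it is at least $\frac34 4^i$.

At each depth $i=4,\dots,n-1$, fix $4^{i-1}$ active nodes and give them a uniform balanced sign vector, independently for different depths. Give the other active nodes at that depth fixed balanced signs.

Assign the $4^4$ equal subintervals of $[0,K]$ to the roots, and proceed downwards. On the interval of an active node, place a bump of curvature $\gamma$ multiplied by the node's sign. Assign the two quarters where this signed bump has positive second derivative, in order, to the children marked $+1$. Assign the other two quarters to the children marked $-1$. Let $v$ be the sum of all the signed bumps.

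At almost every point of $[0,K]$, the value of $v''$ is $\gamma$ times the height of the first inactive node whose interval contains the point. Thus $|v''|\le D\gamma$ for every choice of signs, and Lemma 3 applies. As each depth is balanced, $q+v\in\mathcal L(P)$.

Condition on the signs at all depths other than $i$. The intervals at depth $i$ are then fixed, and the sign of a node at that depth affects $v$ only on its own interval. The sum of a bump does not depend on its position. So Lemma 2 applies, with $t=4^{i-2}$ and

$$\eta=2\gamma(K4^{-i-1})^3\ge ct^{-3}/\sqrt n.$$

Bound the geometric mean in (2) by the arithmetic mean, and then remove the conditioning. With $\Psi$ now referring to the whole random construction, we obtain

$$\sum_{l=1}^{i-2}2^{1-l}\,\Psi(4^{i-2-l})\ge c/\sqrt n\qquad(4\le i\le n-1).$$

Summing over $i$ gives

$$\frac{c(n-4)}{\sqrt n}\le2\sum_{l\ge0}\Psi(4^l)\le4ET^{5/2}\le4M_{5/2}.$$

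This proves (c). ∎

## 3. Piecewise Geometric Bounds

From now on, $p$ is an arbitrary distribution with $p_0=P>0$. (If $p_0=0$, we use sequential search.) With $g$ as in (1), put

$$f_k=\min(p_k,g_k),\qquad A=\sum_kf_k,\qquad\delta=1-A.$$

Let $L$ be the power of two in $[5/P,10/P)$, and let $\tau_r=30\cdot64^{-r}$. Then

$$f_k\le\tau_r/L\quad(|k|\ge rL),\qquad 2\sum_{r>j}\tau_r\le64^{-j}.\tag{4}$$

The two *blocks of rank $r$* are the integer interval $[rL,(r+1)L)$ and its image under $k\mapsto-1-k$. We describe the construction on the right. The left side is treated by this reflection.

A *cell* is an integer interval $I=[a,b)$ obtained from a block by repeated halving. If $|I|\ge2$, let $z=(a+b)/2$ and define

$$\ell_I(k)=f_a^{(b-k)/|I|}f_b^{(k-a)/|I|},\qquad w_I=f_a\left(1-\frac{f_af_b}{f_z^2}\right).$$

Here $0^0=1$, and $w_I=f_a$ if $f_z=0$. If $|I|=1$, put $\ell_I=f_a$ and $w_I=0$.

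The *partition of level $j$* is built as follows. In each block of rank less than $j$, cells are halved as long as $|I|w_I>\tau_j$. Each block of rank $j$ is a single cell, for which we use instead $\ell_I=0$ and $w_I=\tau_j/L$. Let $\ell_j$ equal $\ell_I$ on each cell of the partition, and zero elsewhere. In particular, $\ell_0=0$.

**Lemma 4:** *Let $r<j$, and let $f$ be nonincreasing and log-concave on $[rL,(r+1)L]$. Then $\ell_I\le f\le\ell_I+w_I$ on every cell of this block. The partition of level $j$ has at most $C_04^{j-r}$ cells in the block, where $C_0$ is an absolute constant.*

**Proof of Lemma 4:** The inequalities are immediate if $|I|=1$ or $f_b=0$. Otherwise $\log(f/\ell_I)$ is concave and vanishes at $a$ and $b$. It therefore lies between zero and twice its value at $z$. Thus $f_af_b/f_z^2\le\ell_I/f\le1$, which gives $0\le f-\ell_I\le w_I$.

For the count, put $\phi=Lf/\tau_r\le1$, $\omega_I=Lw_I/\tau_r$ and $\varepsilon=64^{r-j}$. A cell of length $hL$ is halved only if $h\omega_I>\varepsilon$. We claim that

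$$\sum_{|I|=hL}\omega_I^{2/5}\le Ch^{-1/5}.\tag{5}$$

Cells of length one and cells with $\phi_a=0$ contribute nothing. Along the cells with $\phi_b<\phi_a/e$, the values $\phi_a$ decrease geometrically. Since $\omega_I\le\phi_a$, these cells contribute at most $C$.

For each remaining cell, put $u=\log(\phi_a/\phi_z)$ and $v=\log(\phi_z/\phi_b)$. Then $0\le u\le v$ and $u+v\le1$. Define

$$\nu_I=\phi_a^{2/3}(h+v),\qquad \zeta_I=(h+u)^{-1/2}-(h+v)^{-1/2}.$$

By the mean value theorem,

$$\omega_I\le\phi_a(v-u)\le2\nu_I^{3/2}\zeta_I.$$

By log-concavity, the intervals $[u,v]$ have disjoint interiors, so $\sum\zeta_I\le h^{-1/2}$. Also $\phi_a^{2/3}v\le3(\phi_a^{2/3}-\phi_b^{2/3})$, so $\sum\nu_I\le4$. Hölder's inequality with exponents $5/3$ and $5/2$ now gives (5).

It follows that at most $\min(1/h,\,Ch^{1/5}\varepsilon^{-2/5})$ cells of length $hL$ are halved. Sum over $h=1,\frac12,\frac14,\dots$, using the first bound for $h\ge\varepsilon^{1/3}$ and the second otherwise. The total is at most $C\varepsilon^{-1/3}=C4^{j-r}$. ∎

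For arbitrary $p$, we *abandon* the construction of level $j$ as soon as some $w_I$ is negative or a block of rank $r$ has more than $C_04^{j-r}$ cells.

## 4. A Test

We need a test that never raises an alarm on $\mathcal L$, and raises one with probability at least $\delta/4$ in general. Put

$$\theta_j=32^{-j},\qquad R_j=\sum_{i=0}^j\min(L,4^i).$$

Generate $J$ with $\Pr(J\ge j)=\theta_j$ for $j\ge0$. Then perform the following stages $j=0,1,\dots$, stopping at the first ALARM or PASS.

1. Evaluate $p_k$ for $|k|\le R_j$. ALARM unless these values form a log-concave sequence, supported on an interval, with a mode at $0$.
2. Build the partitions of levels $j$ and $j+1$. ALARM if either is abandoned, or if $\ell_{j+1}>\ell_j+w_I$ somewhere on a cell $I$ of level $j$.
3. For each cell $I$ of level $j$ with $w_I>0$, draw $N$ independent points $(X,Y)$, with $X$ uniform on $I$ and $Y$ uniform on $(\ell_j(X),\ell_j(X)+w_I]$. ALARM if some point satisfies $f_X<Y\le\ell_{j+1}(X)$.
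4. Let $N_I$ be the number of points drawn for $I$ with $Y\le f_X$. Put
$$Z_j=\sum_k\ell_j(k)+\sum_I|I|w_IN_I/N.$$
PASS if $j\ge J$ and $Z_j\ge1-\theta_j/128$.

Step 4 estimates $A$. The estimate is biased upwards where $f$ dips below $\ell_j$, and step 3 searches for such dips one level at a time.

Whenever step 2 raises no alarm, $\operatorname{Var}Z_j\le C4^j\tau_j^2/N\le C\theta_j^2/N$. We fix an absolute constant $N\ge120$ such that

$$\operatorname{Var}Z_j\le2^{-22}\theta_j^2.\tag{6}$$

In the proofs, the stages are regarded as independent experiments, performed whether or not they are reached.

**Lemma 5:** *For every $p$, the test raises an alarm with probability at least $\delta/4$.*

**Proof of Lemma 5:** Assume that $\delta>0$. By (1), $p\notin\mathcal L$, so step 1 raises an alarm at some stage. Put

$$h_j=\sum_k\bigl(\ell_{j+1}(k)-\max(\ell_j(k),f_k)\bigr)_+ .$$

Let $r$ be the first stage at which steps 1–2 raise an alarm or $h_r>\delta2^{-r-2}$. This index is not random.

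Suppose that steps 1–2 raise no alarm at stage $r$. Then the region measured by $h_r$ lies inside the region sampled in step 3. The part sampled over each cell has area at most $\tau_r$. The probability that all points miss it is therefore at most $e^{-Nh_r/\tau_r}\le e^{-\delta/\theta_r}$. In either case, stage $r$ raises an alarm with probability at least $\frac12\min(1,\delta/\theta_r)$.

Next, note the pointwise inequality

$$(\ell_{j+1}-f)_+\le(\ell_j-f)_++\bigl(\ell_{j+1}-\max(\ell_j,f)\bigr)_+ .$$

Since $\ell_0=0$, it shows that for $j<r$,

$$EZ_j\le\sum_k\max(\ell_j(k),f_k)\le A+\sum_{i<j}h_i\le1-\delta/2.$$

Let $n$ be the largest integer with $\theta_n\ge\delta$, so that $\delta/2>\theta_n/64$. For $n\le j<r$, the event $Z_j\ge1-\theta_j/128$ requires a deviation of at least $\theta_n/128$ from the mean. By (6) and Chebyshev's inequality, its probability is at most $2^{-8}(\theta_j/\theta_n)^2$. With probability at least $1/2$, none of these events occurs.

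If, in addition, $J\ge\min(n,r)$ and stage $r$ raises an alarm, then the test ends with an alarm. The three conditions are independent, so their joint probability is at least

$$\tfrac12\cdot\max(\delta,\theta_r)\cdot\tfrac12\min(1,\delta/\theta_r)=\delta/4.\qquad∎$$

Let $S$ be the stage at which the test stops. Call stage $j$ *clean* if the restriction of $p$ to $|k|\le(j+1)L+1$ is proportional to a member of $\mathcal L$. This range contains every point evaluated up to stage $j$. Put $\mu_j=\sum_{|k|\ge(j+1)L}p_k$.

**Lemma 6:** *If stage $j$ is clean, no alarm is raised up to and including it, and $\Pr(S>j)\le C(\theta_j+\mu_j)$. In particular, for $p\in\mathcal L$ the test passes almost surely, and $\Pr(S>j)\le C\theta_j$.*

**Proof of Lemma 6:** Applying (1) to the normalized restriction shows that $f=p$ on its range. Lemma 4 and (4) then exclude all alarms. They also show that, for $i\le j$, the mean $EZ_i$ is the total probability of the blocks of rank at most $i$. Hence $EZ_i\ge1-\mu_j-64^{-i}$.

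We may assume that $\mu_j\le1/512$. Let $n$ be the largest index at most $j$ with $\theta_n\ge512\mu_j$. For $9\le i\le n$ we have $EZ_i\ge1-\theta_i/256$. By (6), the event $Z_i<1-\theta_i/128$ then has probability at most $1/64$. Conditioning on $J$ gives

$$\Pr(S>j)\le\Pr(S>n)\le\theta_{n+1}+\sum_{i=0}^n\theta_i\,64^{-(n-i-8)}\le C\theta_n\le C(\theta_j+\mu_j).$$

For $p\in\mathcal L$, all stages are clean, and $\mu_j\le64^{-j}$ by (4). ∎

## 5. A Fail-Safe Rejection Algorithm

Let $\alpha$ be the probability that the test passes. Put

$$\rho=4+P,\qquad \beta=\frac{\alpha}{\rho(1-\alpha)+\alpha A}.$$

The dominating function of Devroye (1987) is $H(y)=P\min(1,e^{1-P(|y|-1/2)})$. It has integral $\rho$, and $H(y)\ge g_k$ for $|y-k|\le1/2$. We add one line to his loop, and a repair step.

```
REPEAT
    Run the test. IF it raises an alarm THEN go to REPAIR.
    Generate Y with density H/ρ and U uniform on [0,1].
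    X ← round(Y).
UNTIL U·H(Y) ≤ f_X.
RETURN X.

REPAIR:
REPEAT
    Generate X from p by sequential search (0, 1, −1, 2, ...).
    Generate independent U, V uniform on [0,1].
UNTIL U·p_X > f_X OR V > β.
RETURN X.
```

The number $\beta$ is needed only after an alarm, and then $p\notin\mathcal L$. We can therefore search for the first stage $j^*$ at which step 1 fails. The test never goes beyond $j^*$, and each sampled point has only three relevant outcomes. Thus $\alpha$ is a finite sum that can be computed from the values $p_k$ with $|k|\le(j^*+1)L+1$.

If $\alpha=0$, then $\beta=0$. Otherwise $V>\beta$ is equivalent to $A>1/V-\rho(1-\alpha)/\alpha$. We decide this by the series method (Devroye, 1986). By (4), summing $f$ over the blocks of rank at most $n$ confines $A$ to an interval of length $64^{-n}$. The density of $1/V$ is at most one, so the comparison is then still undecided with probability at most $64^{-n}$. It therefore needs $O(L)$ expected evaluations.

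**Theorem 2:** *The algorithm halts almost surely and is exact for every distribution $p$ on the integers with $p_0=P>0$. Moreover:*

*(a) If $p\in\mathcal L(P)$, then*

$$\Pr(T>t)\le Ct^{-5/2}e^{-cPt}\qquad(t\ge1),$$

*and the running time exceeds $t$ with probability at most $Ct^{-5/2}$.*

*(b) Without any shape assumption,*

$$ET\le C\left(\frac1P\log\frac2P+\sum_k|k|p_k\right).$$

**Proof of Theorem 2:** The test halts almost surely, by Lemma 6 on $\mathcal L$ and by step 1 elsewhere. Lemma 5 gives $1-\alpha\ge\delta/4$. A round of the first loop ends that loop with probability

$$1-\alpha+\alpha A/\rho\ \ge\ \max\left(\delta/4,\,(1-\delta)/5\right)\ \ge\ 1/9.$$

A round returns $k$ with probability $\alpha f_k/\rho$. The first loop as a whole therefore returns $k$ with probability $\beta f_k$. We have $\beta\le1$, because $\alpha\delta\le4(1-\alpha)\le\rho(1-\alpha)$.

The repair step is reached with probability $1-\beta A$. Each of its rounds returns $k$ with probability $p_k-\beta f_k\ge0$, and these numbers sum to $1-\beta A$. The repair step thus contributes exactly $p_k-\beta f_k$ to the probability of returning $k$. This proves halting and exactness.

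*Part (a).* No alarm occurs. The number $G$ of rounds is geometric with parameter $1/\rho\ge1/5$. It is independent of the stopping stages $S_1,S_2,\dots$ of the tests. Put $M=\sum_{i\le G}4^{S_i}$. Lemma 6 gives $\Pr(4^{S}>x)\le Cx^{-5/2}$ for all $x>0$. Conditioning on $G$, we get

$$\Pr(M>x)\le E\left[G\cdot C(x/G)^{-5/2}\right]\le Cx^{-5/2}.\tag{7}$$

Stage $j$ takes time $O(4^j)$. Indeed, $R_j$ and the number of cells are $O(4^j)$, and each sum $\sum_k\ell_I(k)$ is geometric. The comparison in step 2 takes constant time per cell of level $j+1$, because that partition refines the preceding one and a difference of two geometric sequences has at most one turning point. The running time is thus $O(M)$, and (7) gives its tail.

In steps 2 and 3, stage $j$ evaluates at most $C4^{j-r}$ points for a block of rank $r\le j$. At most $L+1$ distinct points are ever evaluated for one block. Also, $R_j=\sum_{r\le j}\min(L,4^{j-r})$. Hence

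$$T\le G+C\sum_{r\ge0}\min(L,M4^{-r})\le G+CL\log(1+M/L).$$

If $T>t$, then either $G>t/2$ or

$$M>L(e^{ct/L}-1)\ge ct\,e^{ct/(2L)}.$$

Now (a) follows from (7), the geometric tail of $G$, and $1/L>P/10$.

*Part (b).* Put $\mu=\sum|k|p_k$. The first loop has at most $9$ expected rounds. The unconditional expected number of repair rounds is at most one, and each costs $O(L+\mu)$ expected evaluations. It remains to account for the tests and the computation of $\alpha$.

For one test, let $D$ be the number of clean stages $j<S$. By Lemma 6,

$$ED\le C\sum_j(\theta_j+\mu_j)\le C(1+\mu/L).$$

If the test stops at a clean stage, then it passes and $S=D$. Otherwise $D$ is the first stage that is not clean. With $\lambda=\lceil\log_4L\rceil$, we have $R_j\ge(j+1-\lambda)L$, so in that case $j^*\le D+1+\lambda$.

In both cases, the test and any subsequent computation of $\alpha$ evaluate $p$ only on $|k|\le(D+3+\lambda)L$. Wald's identity bounds their total expected cost by $C(L\log L+\mu)$, which proves (b). ∎

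Integrating the bound in Theorem 2(a) and comparing with Theorem 1 gives the best possible moments. For $P\le1/2$ and fixed $s>0$, the infimum of $\sup_{\mathcal L(P)}ET^s$ over all fail-safe generators is bounded uniformly in $P$ if $s<5/2$, and is of exact order $P^{5/2-s}$ if $s>5/2$. At $s=5/2$ it lies between $c\sqrt{\log(1/P)}$ and $C\log(1/P)$, and we have not determined its exact order. We have made no attempt to reduce the constants in the test, which are too large for practical use.
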